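\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\rk}{rank}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conj}[theorem]{Conjecture}

\title{Three-dimensional Instances with Cyclic Preferences\\ That Are Far from Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pashkovich and Poirrier proved that the three-dimensional stable matching problem with complete strict cyclic preferences is solvable whenever each group has five agents. It is now known that larger instances can be unsolvable, but the smallest known one is repaired by a single swap in a single list. We show that no guarantee of this kind survives for large groups. For every sufficiently large group size $n$, we construct an instance that remains unsolvable until $\Omega(n^2)$ swaps of adjacent list entries have been made. Every matching of this instance has $\Omega(n)$ disjoint blocking triples in which all three agents gain $\Omega(n)$ positions. These three bounds are optimal up to constant factors. We also construct an instance in which every matching has $\Omega(n^2\log n)$ blocking triples. The constructions are explicit and the proofs use no computation.
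\end{abstract}

\section{Introduction}

By the theorem of Gale and Shapley~\cite{Gale}, two groups of agents who rank each other can always be matched in a stable way. Knuth~\cite{Knuth} asked what happens with three groups, and the most studied form of his question is the one with cyclic preferences~\cite{Ng}.

An instance of (c3DSM) of \emph{size} $n$ consists of three disjoint groups $A$, $B$, $C$ of $n$ agents each. The agents of $A$ rank $B$, those of $B$ rank $C$, and those of $C$ rank $A$. All lists are complete and strict. We write $\rk_v(w)$ for the position of $w$ in the list of $v$, the best position being $1$. A \emph{matching} $M$ partitions the agents into $n$ triples from $A\times B\times C$. The \emph{partner} $M(v)$ of an agent $v$ is the member of its triple that belongs to the group ranked by $v$. Thus $M(M(M(v)))=v$.

For an integer $h\geq 1$, we call a triple $(a,b,c)$ \emph{$h$-blocking} for $M$ if each of the three \emph{gains}
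\[
\rk_a(M(a))-\rk_a(b),\quad \rk_b(M(b))-\rk_b(c),\quad \rk_c(M(c))-\rk_c(a)
\]
is at least $h$. A $1$-blocking triple is a \emph{blocking} triple in the usual sense. A matching without blocking triples is \emph{stable}, and an instance that has such a matching is \emph{solvable}. The following statement was open for a long time and is now known to be false.

\begin{conj}\label{conj}
All instances of (c3DSM) are solvable.
\end{conj}

Pashkovich and Poirrier~\cite{PP} confirmed Conjecture~\ref{conj} for $n=5$. They describe an instance by Boolean variables $x_{v,w,w'}$, one for each agent $v$ and each pair of agents in the list of $v$, and they write a formula $\mathcal F$ whose solutions describe the unsolvable instances. Their theorem says that $\mathcal F$ has no solution for $n=5$.

For large $n$ one might still hope that their theorem holds approximately, and their encoding suggests two ways to make this precise. First, every solution of $\mathcal F$ might be close to a solvable instance. We define the \emph{distance} between two instances on the same agents as the number of variables $x_{v,w,w'}$ on which they differ. This is also the least number of swaps of adjacent list entries that turn one instance into the other. Second, $\mathcal F$ asks for only one blocking triple per matching, and it might be impossible to force many. We give lower bounds for both questions.

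\subsection{Previous Work}

Conjecture~\ref{conj} was proved for $n\le 3$ by Boros, Gurvich, Jaslar and Krasner~\cite{Boros} and for $n=4$ by Eriksson, Sj\"ostrand and Strimling~\cite{Eriksson}. For $n=5$, Pashkovich and Poirrier showed that there are even two stable matchings~\cite{PP}. Bir\'o and McDermid~\cite{Biro} gave an unsolvable instance with incomplete lists, and Lam and Plaxton~\cite{Lam} used it to refute the conjecture at size $90$. Lerner~\cite{Lerner} reduced the size to $20$. Recently, Atashbar~\cite{Atashbar} found an unsolvable instance of size $7$ by computer, which leaves only $n=6$ undecided.

These results establish one blocking triple in each matching, and the examples can be fragile. The instance of size $7$ has thousands of matchings with exactly one blocking triple, and $91$ of its $126$ possible adjacent swaps make it solvable~\cite{Atashbar}. Moreover, if a fixed gadget is repeated in a larger instance, then only $O(n)$ triples lie inside the copies, and $O(n)$ swaps suffice to rearrange them. We are not aware of an earlier superlinear lower bound for (c3DSM), either on the distance to a solvable instance or on the number of blocking triples.

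The measures that we use come from other models. Abraham, Bir\'o and Manlove~\cite{Abraham} minimize the number of blocking pairs for roommates. Chen, Skowron and Sorge~\cite{Chen} measure near-stability by swaps in two-sided markets, and blocking pairs of large strength are studied for roommates in~\cite{tstable}. Ostrovsky and Rosenbaum~\cite{OR} count blocking triples when agents rank pairs; the instances they construct are not cyclic, and we do not use their results. Cseh, Escamocher and Quesada~\cite{Cseh} compute relaxations of given (c3DSM) instances by constraint programming.

We borrow three ideas. The basic obstruction is an odd preference cycle, as in the roommates example of~\cite{Gale}. The pigeonhole argument in Lemma~\ref{lem:tower} is the ``chain of admirers'' of Lam and Plaxton~\cite{Lam}, applied here to large layers of agents. Nested odd clusters of size $3^j$ were used by Glitzner and Manlove~\cite{Glitzner} to force logarithmically many blocking pairs on a single roommate.

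\subsection{Our Results}

Our first construction excludes stability even if small gains are ignored and a small fraction of the agents is not allowed to deviate.

\begin{theorem}\label{thm:robust}
Let $h\ge 1$ and $n\geq 2772h$ be integers. There is an instance of size $n$ in which every matching has $h$ pairwise disjoint $h$-blocking triples.
\end{theorem}

No gain exceeds $n-1$ and no more than $n$ triples are disjoint, so both parameters are of the largest possible order. As a consequence, we determine the order of the largest distance to a solvable instance.

\begin{theorem}\label{thm:distance}
Let $R(n)$ be the maximum, over all instances of size $n$, of the distance to a nearest solvable instance. Then
\[
\left\lfloor \frac{n}{2772}\right\rfloor^2\le R(n)\le \frac{n(n-1)}{2}.
\]
\end{theorem}

In the language of~\cite{PP}, the formula $\mathcal F$ has for large $n$ a solution in which any $\Omega(n^2)$ of the preference variables, for a small enough constant, can be flipped. As long as the lists remain transitive, the result is again an unsolvable instance.

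Our second construction concerns the number of blocking triples.

\begin{theorem}\label{thm:count}
Let $L\geq 10$ and $n\geq 396\cdot 3^L$ be integers. There is an instance of size $n$ in which every matching has at least $L\cdot 9^L/40$ blocking triples. In particular, for all sufficiently large $n$ there is an instance of size $n$ in which every matching has $\Omega(n^2\log n)$ blocking triples.
\end{theorem}

We do not prove a matching upper bound for Theorem~\ref{thm:count}. On the positive side, we record a weak form of the theorem of Pashkovich and Poirrier that does hold for all sizes.

\begin{proposition}\label{prop:shield}
Every instance of size $n$ has a matching for which at least $n/3$ agents of $C$ belong to no blocking triple.
\end{proposition}

By Theorem~\ref{thm:robust}, the fraction $1/3$ cannot be replaced by $1-o(1)$.

\section{Our Approach}\label{sect:approach}

Both constructions have a \emph{core} whose agents behave like roommates. Two core agents can be together only if their triple is completed by a \emph{connector}. The connectors form a pool that is shared by the whole core, so a single conflict between two core agents produces linearly many blocking triples. The remaining agents form \emph{towers}, which enforce these rules. Any violation of the rules produces quadratically many blocking triples, all with linear gains.

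Write $G_0=A$, $G_1=B$ and $G_2=C$, with indices modulo $3$. We list the members of a triple in cyclic order, starting from any group. Fix integers $m\ge 1$ and $n\geq 396m$.

\paragraph{Towers.}
There are three disjoint towers $T_0,T_1,T_2$, also indexed modulo $3$. Each tower has $22$ \emph{layers}, and each layer contains $6m$ agents from every group. This uses $396m$ agents per group. The other agents have arbitrary lists.

For all $t$ and $g$, we fix an order of $T_t\cap G_g$ that starts with layer $1$, continues with layer $2$, and so on. The \emph{basic list} of an agent in $T_t\cap G_g$ consists of $T_t\cap G_{g+1}$ in this order, followed by the rest of $G_{g+1}$ in any order.

\paragraph{Connectors and core.}
Let $Z_g$ be the set of the $6m$ agents of $G_{g+1}$ in layer $1$ of $T_g$. These agents are the connectors. The core consists of nine disjoint sets $K_i$, $i\in\Z_9$, of $m$ agents each. If $i\equiv g \pmod 3$, then $K_i$ is chosen among the agents of $G_g$ in layer $12$ of $T_g$. Thus each group contains $3m$ core agents. The basic list of a core agent in $G_g$ starts with $Z_g$.

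\paragraph{Lists.}
Each tower agent obtains its list from its basic list by moving some agents forward. We say that it \emph{promotes} these agents.
\begin{enumerate}[(i)]
\item A connector in $Z_g$ promotes all $3m$ core agents of $G_{g+2}$. It puts them at the front of its list, in any order.
\item A core agent in $K_i\subseteq G_g$ promotes a subset of $K_{i+1}$. It puts this subset either at the front of its list or directly after $Z_g$.
\item No other agent promotes anybody.
\end{enumerate}
The two constructions differ only in the choices made in (ii). In both, every promoted agent is a core agent, and it lies outside the tower of the agent who promotes it.

We will use the following observation. Let $v$ and $w$ be agents of the same tower, where $w$ is in the group ranked by $v$ and lies in one of the layers $1,\dots,p$, with $p\le 21$.
\begin{equation}\label{eq:gap}
\parbox{0.86\textwidth}{If $M(v)$ is neither promoted by $v$ nor in layers $1,\dots,p+1$ of this tower, then $\rk_v(M(v))-\rk_v(w)>6m$.}
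\end{equation}
Indeed, the $6m$ agents that $v$ ranks in layer $p+1$ all lie between $w$ and $M(v)$.

\section{Reduction to the Core}

In this section, the choices in (ii) are arbitrary. Fix a matching $M$. An agent $v$ in layer $p\leq 17$ of a tower is \emph{displaced} if $M(v)$ is neither promoted by $v$ nor in layers $1,\dots,p+5$ of the tower of $v$. No other agent is called displaced. We denote the number of displaced agents by $d$.

\begin{lemma}\label{lem:tower}
For every displaced agent $v$ there are sets $Y$ and $W$ of at least $3m$ agents each such that $(v,y,w)$ is $6m$-blocking for all $y\in Y$ and $w\in W$.
\end{lemma}

\begin{proof}
Let $v\in G_g$ lie in layer $p$. All layers below refer to the tower of $v$.

Let $Y$ consist of the agents of $G_{g+1}$ in layers $1,\dots,p+4$ whose partner is neither a core agent nor in layers $1,\dots,p+3$. Distinct agents have distinct partners, so
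\[
|Y|\geq 6m(p+4)-6m(p+3)-3m=3m.
\]
Let $W$ consist of the agents of $G_{g+2}$ in layers $1,\dots,p+2$ whose partner is neither a core agent nor in layers $1,\dots,p+1$. In the same way, $|W|\geq 3m$.

Take $y\in Y$ and $w\in W$. Only core agents are promoted, so none of $v,y,w$ has a partner that it promotes. Now~\eqref{eq:gap} applies to the pair $(v,y)$ with $p+4$, to the pair $(y,w)$ with $p+2$, and to the pair $(w,v)$ with $p$.
\end{proof}

A core agent is \emph{regular} if its triple in $M$ contains no displaced agent. At most $3d$ core agents are irregular. A core agent $v\in G_g$ is \emph{served} if $M(v)\in Z_g$, and \emph{open} otherwise.

\begin{lemma}\label{lem:core}
Let $v$ be a regular core agent, and let $u$ be the agent with $M(u)=v$. Then $v$ is served if and only if $u$ is a core agent that promotes $v$.
\end{lemma}

\begin{proof}
Let $v\in K_i\subseteq G_g$ and $z=M(v)$. Then $M(z)=u\in G_{g+2}$, and none of $u,v,z$ is displaced.

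Suppose that $z\in Z_g$. As $z$ is in layer $1$, the agent $u$ is promoted by $z$ or lies in layers $1,\dots,6$ of $T_g$. In the second case $u$ promotes nobody, because $T_g\cap G_{g+2}$ contains no connector and no core agent. Its partner $v$ then lies in layers $1,\dots,11$, whereas $v$ is in layer $12$. So $u$ is promoted by $z$, and hence $u$ is a core agent of $T_{g+2}$. Since $u$ is not displaced and $v\notin T_{g+2}$, the agent $u$ promotes $v$.

Conversely, suppose that $u$ is a core agent that promotes $v$. Then $u\in K_{i-1}\subseteq T_{g+2}$. As $v$ is in layer $12$, the agent $z$ is promoted by $v$ or lies in layers $1,\dots,17$ of $T_g$. In the first case, $z\in K_{i+1}\subseteq T_{g+1}$. Its partner $u$ is outside $T_{g+1}$, and $u\notin K_{i+2}$ because $i-1\not\equiv i+2\pmod 9$. So $z$ would be displaced. Hence the second case holds. Since $z$ is not displaced and $u\notin T_g$, the agent $z$ promotes $u$. The only agents of $T_g\cap G_{g+1}$ that promote anybody are the connectors, so $z\in Z_g$.
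\end{proof}

\section{Distance to a Solvable Instance}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $m=7h$, so that $n\ge 396m$. Split the core into $m$ directed cycles of length nine, each of which visits $K_0,K_1,\dots,K_8$ in this order. Every core agent promotes only its successor on its cycle, and puts it at the front of its list. Thus a core agent of $G_g$ has its successor in position $1$ and the set $Z_g$ in positions $2,\dots,6m+1$. Let $M$ be any matching.

Suppose first that $d\geq h$. Choose $h$ displaced agents. We extend them one at a time to $6m$-blocking triples using Lemma~\ref{lem:tower}. At each step, we must avoid the $h$ chosen agents and fewer than $2h$ agents added earlier. This is possible because $|Y|,|W|\geq 21h$. We obtain $h$ disjoint $h$-blocking triples.

Suppose now that $d<h$. Call a cycle \emph{good} if all its agents are regular and none of them has as its partner one of the first $h$ agents of $Z_0$, $Z_1$ or $Z_2$. At least $m-3d-3h\geq h$ cycles are good.

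Consider a good cycle. If an agent of the cycle has its successor as its partner, then this successor is served by Lemma~\ref{lem:core}. So no two consecutive agents both have their successors as partners. Since the cycle is odd, there are an agent $u$ and its successor $v\in G_g$ neither of which has its successor as its partner. The only core agent that promotes $v$ is $u$, and $M(u)\neq v$. Hence $v$ is open by Lemma~\ref{lem:core}. It follows that
\begin{equation}\label{eq:uv}
\rk_u(v)=1,\qquad \rk_u(M(u))\geq h+2,\qquad \rk_v(M(v))\geq 6m+2.
\end{equation}

Call a connector $z\in Z_g$ \emph{usable} if it is not among the last $h$ agents of $Z_g$, and $M(z)$ is neither a core agent nor among the first $h$ agents of $T_g\cap G_{g+2}$. At least $6m-h-3m-h=19h$ connectors in $Z_g$ are usable. Each of them satisfies
\begin{equation}\label{eq:z}
\rk_v(z)\leq 6m-h+1,\qquad \rk_z(u)\leq 3m,\qquad \rk_z(M(z))\geq 3m+h+1.
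\end{equation}
By~\eqref{eq:uv} and~\eqref{eq:z}, the triple $(u,v,z)$ is $h$-blocking. Taking $h$ good cycles and a different usable connector for each of them, we obtain $h$ disjoint $h$-blocking triples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distance}]
For the lower bound, we may assume that $h=\lfloor n/2772\rfloor\geq 1$. Let $I$ be the instance of Theorem~\ref{thm:robust}, and let $J$ be an instance on the same agents with a stable matching $M$. In $I$, the matching $M$ has $h$ disjoint $h$-blocking triples, and none of them blocks in $J$. So each of these triples contains agents $v$ and $w$ such that $v$ ranks $w$ at least $h$ positions above $M(v)$ in $I$, but below $M(v)$ in $J$.

Let $y$ be one of the at least $h-1$ agents between $w$ and $M(v)$ in the list of $v$ in $I$. By transitivity, at least one of the pairs $\{w,y\}$ and $\{y,M(v)\}$ is reversed in $J$. Together with the pair $\{w,M(v)\}$, this gives $h$ reversed pairs in the list of $v$. The triples are disjoint, so the distance between $I$ and $J$ is at least $h^2$.

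For the upper bound, let the agents $a_1,\dots,a_n$ of $A$ choose in turn their best agent of $B$ that has not been chosen before. The choice of $a_i$ has rank at most $i$, so at most $i-1$ swaps bring it to the front. After at most $n(n-1)/2$ swaps, the agents of $A$ have distinct first choices. Any matching that gives them these choices is stable.
\end{proof}

The same argument shows that $I$ stays unsolvable if fewer than $h$ lists are rewritten arbitrarily and, in addition, fewer than $h$ swaps are made in every other list. Indeed, one of the $h$ triples avoids the rewritten lists, and it still blocks.

For Proposition~\ref{prop:shield}, we use the following consequence of Scarf's lemma, due to Aharoni and Fleiner~\cite{Aharoni}. Suppose that each vertex $v$ of a finite hypergraph has a linear order $\succeq_v$ on the edges containing it. Then there are edge weights $\lambda_t\geq 0$, with sum at most $1$ at each vertex, such that every edge $t$ has a vertex $v$ with $\sum_{t'\succeq_v t}\lambda_{t'}=1$.

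\begin{proof}[Proof of Proposition~\ref{prop:shield}]
Apply this result to $A\times B\times C$, where each agent orders its triples by the partner they offer and breaks ties arbitrarily. The weights sum to $1$ at every agent. Otherwise, since the three groups carry the same total weight, each group would have an agent with sum less than $1$, and these three agents would form an edge with no suitable vertex.

Let $\theta(v)$ be the worst partner of $v$ in a triple of positive weight. In every triple, some member $v$ does not prefer the partner offered to it to $\theta(v)$. By passing to a basic solution of the $3n$ equations within the support of $\lambda$, we obtain weights $\mu_t\ge0$ that sum to $1$ at every agent and are positive on at most $3n$ triples.

The matrices $\mu_{ab}=\sum_c\mu_{abc}$ and $\mu_{bc}=\sum_a\mu_{abc}$ are doubly stochastic. By Birkhoff's theorem, they are the marginals of random bijections $A\to B$ and $B\to C$. Choose the two bijections independently, and let $M$ be the matching that they define. Every $v\in A\cup B$ has a partner at least as good as $\theta(v)$. Hence an agent $c\in C$ whose triple has positive weight is in no blocking triple. The expected number of these agents is
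\[
\sum_{\mu_{abc}>0}\mu_{ab}\,\mu_{bc}\;\geq\;\sum_t\mu_t^2\;\geq\;\frac{n^2}{3n}=\frac n3 . \qedhere
\]
\end{proof}

\section{Number of Blocking Triples}

The cycles of the previous section give one conflict for every nine core agents. To gain a logarithmic factor, we create conflicts at logarithmically many scales.

Let $m=3^L$, and number the agents of each $K_i$ from $0$ to $m-1$. For $0\le j\le L$, two core agents with numbers $r$ and $r'$ belong to the same \emph{cluster of level $j$} if $\lfloor r/3^j\rfloor=\lfloor r'/3^j\rfloor$. There are $3^{L-j}$ clusters of level $j$, and each has $3^j$ agents in each of the nine sets $K_i$.

An agent $u\in K_i\subseteq G_g$ promotes all of $K_{i+1}$ and puts it directly \emph{after} $Z_g$. It sorts $K_{i+1}$ by increasing level of the smallest cluster shared with $u$, breaking ties arbitrarily. Thus, for every cluster $Q$ containing $u$, the set $Z_g\cup(K_{i+1}\cap Q)$ is an initial segment of the list of $u$.

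Fix a matching $M$. A \emph{conflict} is a pair $(u,v)$, with $u\in K_i$ and $v\in K_{i+1}$ for some $i$, such that $v$ is open and $u$ prefers $v$ to $M(u)$.

\begin{lemma}\label{lem:conflict}
If there are $P$ conflicts, then $M$ has at least $3mP$ blocking triples.
\end{lemma}

\begin{proof}
Let $(u,v)$ be a conflict with $v\in G_g$. The open agent $v$ prefers every connector in $Z_g$ to $M(v)$. At least $6m-3m$ of these connectors $z$ have a partner outside the core, and therefore prefer $u$ to $M(z)$. For each of them, $(u,v,z)$ is blocking. Different conflicts give different triples.
\end{proof}

Let $Q$ be a cluster of level $j$, and let $N_i$ be the number of open agents in $K_i\cap Q$. An open agent $u\in K_i\cap Q$ \emph{leaves} $Q$ if $M(u)$ is not a served agent of $K_{i+1}\cap Q$. It is \emph{charged in $Q$} if it leaves $Q$ and $N_{i+1}\geq 3^j/10$. Let $c(Q)$ be the number of agents charged in $Q$. Let $\Delta(Q)$ be the number of open agents in $Q$ minus the number of served agents in $Q$.

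\begin{lemma}\label{lem:parity}
Every cluster $Q$ satisfies $\Delta(Q)\leq 2c(Q)-1$.
\end{lemma}

\begin{proof}
Put $\sigma=3^j$, and let $E_i$ be the number of agents of $K_i\cap Q$ that leave $Q$. The other $N_i-E_i$ open agents of $K_i\cap Q$ have distinct partners among the $\sigma-N_{i+1}$ served agents of $K_{i+1}\cap Q$. Hence
\begin{equation}\label{eq:pair}
N_i+N_{i+1}\leq \sigma+E_i .
\end{equation}
Note also that $\Delta(Q)=2\sum_i N_i-9\sigma$ is odd.

Suppose that $N_i\geq\sigma/10$ for all $i$. Then $c(Q)=\sum_i E_i$, and summing~\eqref{eq:pair} over $i\in\Z_9$ gives $\Delta(Q)\leq c(Q)\le 2c(Q)$. Since $\Delta(Q)$ is odd, the claim follows.

Otherwise, $N_k<\sigma/10$ for some $k$. Split the other eight indices into four pairs $(i,i+1)$. If $N_{i+1}\geq\sigma/10$, then the $E_i$ agents counted in~\eqref{eq:pair} are charged. If not, then $N_i+N_{i+1}<\sigma+\sigma/10$. Therefore
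\[
\sum_i N_i<\frac{\sigma}{10}+4\Bigl(\sigma+\frac{\sigma}{10}\Bigr)+c(Q)=\frac{9\sigma}{2}+c(Q),
\]
that is, $\Delta(Q)<2c(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Lemma~\ref{lem:tower}, each displaced agent is in at least $9m^2$ blocking triples. A triple has three members, so there are at least $3dm^2$ blocking triples. If $d\geq L$, we are done. Assume that $d<L$.

By Lemma~\ref{lem:core}, every regular served agent $v$ equals $M(u)$ for a core agent $u$. This agent $u$ is open, since its partner is not a connector, and different agents $v$ give different agents $u$. So the number of open agents is at least the number of served agents minus $3d$. Summing Lemma~\ref{lem:parity} over the clusters $Q$ of level $j$, we obtain
\[
-3d\;\leq\;\sum_Q\Delta(Q)\;\leq\;2\sum_Q c(Q)-3^{L-j}.
\]
We say that an agent is \emph{charged at level $j$} if it is charged in its cluster of level $j$. After discarding the at most $3d$ irregular agents, we are left with at least $(3^{L-j}-9d)/2$ regular agents charged at level $j$.

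Let $S$ be the set of levels $j$ with $3^{L-j}\geq 18L$. For $j\in S$, at least $3^{L-j}/4$ regular agents are charged at level $j$. Moreover,
\[
|S|\geq L-\log_3(18L)\geq L/2,
\]
because $L\geq 10$.

Let $u\in K_i$ be regular and charged in a cluster $Q$ of level $j$. We claim that $M(u)\notin K_{i+1}\cap Q$. Otherwise $M(u)$ would be promoted by $u$, and it would be regular because it shares its triple with $u$. By Lemma~\ref{lem:core} it would be served, so $u$ would not leave $Q$. As $u$ is also open, it prefers every agent of $K_{i+1}\cap Q$ to $M(u)$. At least $3^j/10$ of these agents are open. So $u$ is the first member of at least $3^j/10$ conflicts.

Now let $S(u)$ be the set of levels in $S$ at which the regular agent $u$ is charged. If $S(u)$ is not empty, then $u$ is the first member of at least
\[
\frac{1}{10}\,3^{\max S(u)}\;\geq\;\frac1{15}\sum_{j\in S(u)}3^j
\]
conflicts. Summing over $u$, we see that the number of conflicts is at least
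\[
\frac{1}{15}\sum_{j\in S}3^j\cdot\frac{3^{L-j}}{4}=\frac{|S|\,m}{60}\geq\frac{Lm}{120}.
\]
By Lemma~\ref{lem:conflict}, there are at least $Lm^2/40=L\cdot 9^L/40$ blocking triples.

Finally, given $n\geq 396\cdot 3^{10}$, take the largest $L$ with $396\cdot 3^L\leq n$. Then $3^L>n/1188$, and the bound is $\Omega(n^2\log n)$.
\end{proof}

\section{Discussion}

The guarantee that Pashkovich and Poirrier proved for five agents per group fails for large groups by a wide margin. In the worst case, no method of repairing an instance by swaps beats, by more than a constant factor, the obvious one of giving all agents of one group distinct first choices. Likewise, stability cannot be guaranteed by ignoring gains of $o(n)$ positions, by excusing $o(n)$ agents, or by tolerating $O(n^2)$ blocking triples.

We made no attempt to optimize the constants, and our constructions say nothing about the remaining case $n=6$ of Conjecture~\ref{conj}. It would be interesting to find the asymptotic value of $R(n)/n^2$, if it has one, and the best fraction in Proposition~\ref{prop:shield}. We also leave open whether Theorem~\ref{thm:count} is tight, that is, whether every instance of (c3DSM) has a matching with $O(n^2\log n)$ blocking triples.

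\end{document}
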